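# ParFam with Custom Base Functions – When Can Nesting Be Avoided?

Claude

*Autonomous unpublished manuscript*

## Abstract

The symbolic regression method ParFam searches among formulas with one hidden layer, and its user may add base functions at will. We ask which nested formulas can be brought into this form by *some* choice of smooth base functions, with no bound on width or degrees. For the exponential, sine or cosine of $u=a_0+\sum_i a_i\,g_i(r_i)$, with rational $a_i,r_i$ and $g_i\in\{\exp,\sin,\cos,\log\}$, we give a complete answer: this is possible if and only if the 2-form $\sum_i da_i\wedge d(g_i(r_i))$ vanishes. In particular, no smooth base functions let ParFam express the benchmark formula $x^y$, although one base function suffices for $x^y(1-x)^{y(1-x)/x}$. The main step extends the additive conclusion of Risch's structure theorem from elementary functions to arbitrary analytic functions of one variable.

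## 1 Introduction

A symbolic regression method can only recover laws that lie in its search space. For ParFam, introduced by Scholl et al. (2023), this space consists of the functions

$$f(x)=Q_{k+1}\big(x,\,g_1(Q_1(x)),\dots,g_k(Q_k(x))\big),\tag{1}$$

where the $Q_j$ are rational and the base functions $g_j$ are univariate. Scholl et al. measure its size by counting expression trees without nested unary nodes. They also report one formula of the Nguyen benchmark, $x^y$, that their model cannot express.

However, the base functions are the user's choice, and a good choice can remove nesting. This is obvious for $\cos\sqrt x$. It is less obvious that, with $g(t)=t^t$,

$$x^y(1-x)^{y(1-x)/x}=\frac{g(y)\,g(y/x-y)}{g(y/x)}\qquad(0<x<1,\ y>0).\tag{2}$$

Logarithms, dilogarithms and theta functions satisfy many further identities that might be used in this way. Is $x^y$ out of reach only because the right base function is missing?

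The formula comes very close to being representable. With $g_m(t)=\exp(m\,t^{1/m})$,

$$x^y=\lim_{m\to\infty}g_m(xy^m)\,e^{-my}\qquad(x,y>0),\tag{3}$$

locally uniformly with all derivatives. Hence every algebraic differential equation satisfied by all networks (1) of width two is also satisfied by $x^y$. We show that there is nevertheless an obstruction, and that for a natural class of formulas it is the only one.

**Our Contributions**

1. A necessary and sufficient condition, checked by differentiation, for a formula in this class to have the form (1) (Theorem 1).
2. A structure theorem for networks with arbitrary analytic base functions: if a network computes both $u$ and $e^u$, then $u$ is a sum of univariate functions of its inputs and pre-activations (Theorem 2).
3. Applications to $x^y$, to Snell's law, and to elementary formulas with more layers.

**Related work**

Results on the **expressivity of symbolic networks** concern a given dictionary or approximation. They include the tree count of Scholl et al. (2023), the approximation theorems of Morina and Holler (2025), and the constraints on formulas of fixed size found by Yarotsky (2023). Morina et al. (2026) study a multilayer ParFam under the assumption that the law is representable.

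Arbitrary univariate functions are the subject of **Hilbert's thirteenth problem**, surveyed by Vitushkin (2004). With continuous base functions, two layers represent every continuous function (Kolmogorov, 1957). Explicit lower bounds in the analytic and smooth settings typically rest on differential equations (Ostrowski, 1920; Beloshapka, 2007; Filom et al., 2020). By (3), no such equation for the networks of a given width $k\ge2$ can exclude $x^y$.

In **differential algebra**, Risch (1979) described the pairs $u,e^u$ in a tower of exponentials and logarithms. Related results treat primitives of algebraic functions (Pila and Tsimerman, 2022) and exponentially algebraic functions (Jaoui and Kirby, 2025). Fazoli and Pereira (2026) study abelian relations, that is, linear identities $\sum_j\psi_j(q_j)=0$. Theorem 2 allows nonlinear identities, and its base functions need not satisfy any differential equation. We know of no earlier result in this generality.

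Our proofs borrow several ideas. The use of Kähler differentials follows Ax (1971). The commutator argument is familiar from subdirect products of groups (Bridson and Miller, 2009). Canonical paths come from the splitting of Deligne (1971) and the Hodge theory of Hain (1987) and Hain and Zucker (1987). The link between $t\log t$ and differentials is due to Cathelineau (1988).

## 2 Methods

We first fix the model and state the criterion. We then present the structure theorem behind it. All proofs are in the appendix.

### 2.1 ParFam with Custom Base Functions

A *network with $L$ layers* on an open set $U\subseteq\mathbb R^n$ has finitely many units $g_j(Q_j)$, arranged in $L$ layers. Each pre-activation $Q_j$ is a rational function of $x$ and of the units in earlier layers. Each $g_j$ is any $C^\infty$ function on an open set containing the values of $Q_j$. The output is a rational function of $x$ and all units, and no denominator vanishes on $U$. The case $L=1$ is (1).

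We call a real-analytic function *shallow* if it agrees with a one-layer network on some nonempty open set. The base functions, width and degrees may all depend on the target.

### 2.2 Expressivity of One Layer

Let $a_i,r_i\in\mathbb R(x_1,\dots,x_n)$ with $r_i\neq0$, and let $g_i\in\{\exp,\sin,\cos,\log|\cdot|\}$. Put

$$u=a_0+\sum_{i=1}^m a_i\,g_i(r_i),\qquad \beta=\sum_{i=1}^m da_i\wedge d\big(g_i(r_i)\big).\tag{4}$$

**Theorem 1.** *For $G\in\{\exp,\sin,\cos\}$, the following are equivalent.*

*(a) $G(u)$ is shallow.*

*(b) $\beta=0$.*

*(c) Outside a proper algebraic subset of $\mathbb R^n$, $u$ is a finite sum $\sum_j\psi_j(Q_j)$ with rational $Q_j$ and elementary univariate $\psi_j$.*

Thus non-elementary base functions never help for these formulas, and a local representation implies a global one. As a special case, a product $\prod_i|b_i|^{a_i}$ with rational bases and exponents is shallow exactly when $\sum_i a_i\,db_i/b_i$ is closed.

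### 2.3 The Structure Theorem

Let $B\subset\mathbb C^n$ be a ball and $q$ a nonconstant holomorphic function on it. A *function of $q$* is a composition $g\circ q$ with $g$ meromorphic on $q(B)$. Consider the field generated by the functions of $q_1$, the functions of $q_2$, and so on up to $q_k$. We write $\mathcal F(q_1,\dots,q_k)$ for the meromorphic functions on $B$ that are algebraic over this field.

A list $q_1,\dots,q_k$ is a *chain* if it starts with $x_1,\dots,x_n$ and $q_j\in\mathcal F(q_1,\dots,q_{j-1})$ for $j>n$. The inputs and nonconstant pre-activations of an analytic network form a chain, whatever its depth.

**Theorem 2.** *Let $q_1,\dots,q_k$ be a chain and let $u$ be holomorphic on $B$. If $u$ and $e^u$ both lie in $\mathcal F(q_1,\dots,q_k)$, then on some smaller ball*

$$u=\psi_1(q_1)+\dots+\psi_k(q_k)$$

*with holomorphic univariate functions $\psi_j$.*

The converse is immediate. So the rule $e^{a+b}=e^ae^b$ accounts for every case in which a network computes both a function and its exponential.

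The proof encodes the pair $u,e^u$ as a closed algebraic 1-form and splits it into one piece for each $q_j$. The pieces need not be closed, but they generate a nilpotent system. They can therefore be integrated along canonical paths, and this integration separates $u$ from $e^u$.

### 2.4 More Layers

Custom base functions can also save layers in deeper formulas. For example, $\exp(y\exp(ye^x))$ equals $(\exp\circ\exp)(\log y+ye^x)$ and needs only two. Theorem 2 shows that some elementary formulas allow no saving. Consider the softmax map

$$\sigma(v_1,v_2)=\frac{(e^{v_1},e^{v_2})}{1+e^{v_1}+e^{v_2}}.$$

Its $L$-fold iterate $\sigma^L$ is computed by $L$ layers of two exponential units each.

**Theorem 3.** *For $L\ge1$, neither component of $\sigma^L$ agrees on a nonempty open set with a network with $L-1$ layers.*

## 3 Benchmark Formulas

Table 1 applies Theorem 1 to some common formulas.

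| Formula | Origin | $\beta$ | Shallow |
|---|---|---|---|
| $x^y$ | Nguyen-11 | $x^{-1}\,dy\wedge dx$ | no |
| $\sin(y\sin x)$ | diffraction | $\cos x\;dy\wedge dx$ | no |
| $\exp(-ye^{-x})$ | Gompertz growth | $e^{-x}\,dy\wedge dx$ | no |
| $x^y(1-x)^{y(1-x)/x}$ | equation (2) | $0$ | yes |

*Table 1: Representability by ParFam with arbitrary smooth base functions.*

The method also reaches Snell's law, formula I.26.2 of the Feynman data set (Udrescu and Tegmark, 2020). Formulas containing $\arcsin$ were left out of the ParFam experiments. For this one, enlarging the dictionary would not help.

**Corollary 1.** *The function $\arcsin(y\sin x)$ is not shallow.*

## 4 Discussion and Conclusion

A ParFam search can miss a law because a base function is absent or because one layer is too few. For the formulas of Theorem 1, the form $\beta$ tells these cases apart.

**Limitations.** Our results concern exact representation, and (3) shows that they imply no lower bound on approximation error. We assume smooth base functions. For merely continuous ones, Theorem 3 fails for $L\geq3$ by Kolmogorov's theorem, and we do not know whether Theorem 1 holds.

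**Future Work.** An explicit criterion is still missing when $u$ depends nonlinearly on its units. Outer square roots, as in the law of cosines, need a different argument, since $\mathcal F$ already contains the algebraic functions of its elements.

## A From Smooth to Analytic Base Functions

Let $\mathcal A_0(B)$ be the field of meromorphic functions on $B$ that are algebraic over $\mathbb C(x)$. Let $\mathcal A_\ell(B)$ be the union of the fields $\mathcal F(q_1,\dots,q_k)$ over all lists of nonconstant holomorphic $q_j\in\mathcal A_{\ell-1}(B)$.

By induction, these fields increase with $\ell$, are closed under the partial derivatives $\partial_a$, and are compatible with restriction to smaller balls. For $\ell\geq 1$, finitely many elements of $\mathcal A_\ell$ lie in $\mathcal F(q_1,\dots,q_k)$ for a single chain contained in $\mathcal A_{\ell-1}$.

**Lemma 1.** *If a real-analytic $f$ is computed near $x^0$ by a network with $L$ layers, then $f\in\mathcal A_L(B)$ for some ball $B$ in any given complex neighborhood of $x^0$.*

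*Proof.* We use Seidenberg's embedding theorem (Pavlov et al., 2021, Theorem 1). Let $K$ be a field of meromorphic functions on a domain in $\mathbb C^n$ that is countably generated over $\mathbb Q$ as a differential field. The theorem states that every finitely generated differential extension of $K$ embeds over $K$ into the meromorphic functions on a subdomain.

Let $K$ be generated by $x$, $f$ and the coefficients of the network. Extend it by the formal Taylor series $q_j$ and $y_j$ of the pre-activations and units at $x^0$. These series satisfy the rational equations of the network and $dy_j\wedge dq_j=0$. Moreover, $dy_j=0$ whenever $dq_j=0$.

The embedding preserves these relations. On a small ball, each $y_j$ therefore becomes a constant or a holomorphic function of $q_j$. ∎

## B Proof of Theorem 2

The case $n=1$ is trivial, so let $n\ge2$. If $dq_i\wedge dq_j\equiv0$ with $i<j$, then $q_j$ is a function of $q_i$ on a smaller ball, and we delete it. We may thus assume $dq_i\wedge dq_j\not\equiv0$ for $i\ne j$, with $k\ge2$.

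### B.1 Horizontal Forms

We write $d$ for the ordinary differential on $\mathbb C^n$. For a field $E\supseteq\mathbb C$, we write $\delta$ for the Kähler differential and the exterior derivative on $\Omega^\bullet_{E/\mathbb C}$. In characteristic zero, $E'\otimes_E\Omega^p_{E/\mathbb C}\to\Omega^p_{E'/\mathbb C}$ is injective for every extension $E'$ of $E$. We treat it as an inclusion.

Fix finitely many elements of $\mathcal F(q_1,\dots,q_k)$. For each $j$, choose a countably generated field $F_j\supseteq\mathbb C(q_j)$ of functions of $q_j$ that is closed under $\xi_j=d/dq_j$. Choose them so that the given elements are algebraic over $F_1\cdots F_k$, and each $q_j$ with $j>n$ is algebraic over $F_1\cdots F_{j-1}$. Put

$$I_j=\{\eta\in\Omega^1_{F_j/\mathbb C}:\eta(\xi_j)=0\},\qquad L_j\eta=\iota_{\xi_j}\delta\eta,\qquad H_j=\{\eta\in I_j:L_j\eta=0\}.$$

On $I_j$, the operator $L_j$ is the Lie derivative along $\xi_j$, and $L_j(f\eta)=\xi_j(f)\eta+fL_j\eta$. Thus $I_j$ is a module over the ring $F_j[L_j]$ of differential operators. Its torsion submodule $T_j$ is the sum of its finite-dimensional $L_j$-stable subspaces.

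We may assume that

$$T_j=F_jH_j.\tag{5}$$

Indeed, on a finite-dimensional stable subspace, $L_j\eta=0$ is a linear system of ordinary differential equations in $q_j$. On a smaller ball it has a fundamental matrix. After we adjoin its entries to $F_j$, the subspace is spanned by elements of $H_j$.

At every stage $T_j$ has countable dimension. A diagonal enumeration therefore treats all torsion elements that ever arise, along one decreasing sequence of balls. We take the union of the resulting fields. Any finitely many of its elements are meromorphic on a common ball of the sequence.

Let $F$ be generated by the $F_j$ and the given elements. It is closed under each $\partial_a$, and its field of constants is $\mathbb C$. Put

$$I=\{\eta\in\Omega^1_{F/\mathbb C}:\eta(\partial_a)=0\text{ for all }a\},\qquad H=H_1+\dots+H_k.$$

For $D\in\sum_aF\partial_a$ and $\eta\in I$, let $\nabla_D\eta=\iota_D\delta\eta$. This satisfies the Leibniz rule. Since $D$ restricts to $D(q_j)\xi_j$ on $F_j$, we have $I_j\subseteq I$ and

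$$\nabla_D\eta=D(q_j)\,L_j\eta\qquad(\eta\in I_j).\tag{6}$$

In particular, each $FI_j$ is stable under $\nabla_D$, and $\nabla_DH=0$. Differentiating a shortest linear relation shows that $F\otimes_{\mathbb C}H\to I$ is injective.

**Lemma 2.**

*(i) $I=\sum_jFI_j$.*

*(ii) If $\rho_j\in FI_j$ and $\sum_j\rho_j$ is an $F$-linear combination of closed forms in $I$, then $\rho_j\in FH_j$ for all $j$.*

*(iii) Every closed form in $I$ lies in $H$.*

*Proof.* (i) For $g\in F_j$ we have $\delta g-\xi_j(g)\delta q_j\in I_j$. Induction along the chain shows that the $\delta x_a$ and the $I_j$ span $\Omega^1_{F/\mathbb C}$. The span of the $\delta x_a$ meets $I$ trivially, which gives (i).

(ii) Fix $j$. For each $i\ne j$, choose $D_i$ with $D_iq_i=0$ and $D_iq_j=1$. By (6), $\nabla_{D_i}$ kills $I_i$. The iterates of $\nabla_{D_i}$ on an element of $FI_i$ thus stay in a finite-dimensional space, so a monic polynomial in $\nabla_{D_i}$ over $F$ kills that element. The same holds for a combination of closed forms in $I$.

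Apply such operators in turn, first to remove $\sum_i\rho_i$ and then to remove the terms with $i\neq j$. We obtain $P\rho_j=0$, where $P$ is a product of monic polynomials in the $\nabla_{D_i}$.

The image of $\rho_j$ in $F\otimes_{F_j}(I_j/T_j)$ lies in $F\otimes_{F_j}M$ for a finitely generated submodule $M$ of $I_j/T_j$. The ring $F_j[L_j]$ is left and right Euclidean and $M$ is torsion-free, so $M$ is free. Let $e_s$ be a basis. By (6),

$$\nabla_{D_i}(fL_j^me_s)=fL_j^{m+1}e_s+(D_if)L_j^me_s.$$

Comparing the highest powers of $L_j$ shows that $P$ is injective on $F\otimes_{F_j}M$. Hence $\rho_j\in FT_j=FH_j$.

(iii) By (i) and (ii), a closed form in $I$ lies in $F\otimes_{\mathbb C}H$. It is killed by every $\nabla_{\partial_a}$, so its coefficients are constant. ∎

### B.2 Nilpotency

We claim that $\delta H_j\subseteq\bigwedge^2_{\mathbb C}H_j$. Let $\eta\in H_j$ and $\omega=\delta\eta$. Both the contraction and the Lie derivative of $\omega$ along $\xi_j$ vanish.

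As $Y$ runs through the $\mathbb C$-derivations of $F_j$, the forms $\iota_Y\omega$ span a finite-dimensional subspace $S\subseteq I_j$ with $\omega\in\bigwedge^2S$. This subspace is stable, because $L_j\iota_Y\omega=\iota_{[\xi_j,Y]}\omega$. By (5), $\omega\in F_j\otimes\bigwedge^2_{\mathbb C}H_j$. Its coefficients are constant because its Lie derivative vanishes, which proves the claim.

Since $\delta^2=0$, the full dual space $\mathfrak g=H^*$ is a Lie algebra under

$$\eta([X,Y])=-\delta\eta(X,Y).$$

Let $N_s\subseteq H$ be the annihilator of all brackets $[X_0,[X_1,\dots,X_s]]$ of length $s+1$, and let $N=\bigcup_sN_s$. Then $N_0=0$, and $N_1$ consists of the closed forms.

**Lemma 3.**

*(i) If $\eta_j\in H_j$ and $\sum_j\eta_j$ is closed, then every $\eta_j$ lies in $N$.*

*(ii) Every finite subset of $N$ lies in a finite-dimensional $W\subseteq N$ with $\delta W\subseteq\bigwedge^2W$. The Lie algebra $W^*$ is nilpotent.*

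*Proof.* (i) The annihilator $\mathfrak a_j$ of $H_j$ is an ideal of $\mathfrak g$. For $i\ne j$, the fields $F_i$ and $F_j$ are algebraically independent over $\mathbb C$, since $dq_i\wedge dq_j\not\equiv0$. Thus $H_i\cap H_j=0$, and so $\mathfrak a_i+\mathfrak a_j=\mathfrak g$.

Fix $j$ and a bracket $X=[X_1,[X_2,\dots,X_k]]$. For each $i\ne j$, replace $X_i$ by an element of $\mathfrak a_i$ congruent to it modulo $\mathfrak a_j$. The new bracket $Y$ is congruent to $X$ modulo $\mathfrak a_j$ and lies in every $\mathfrak a_i$ with $i\ne j$. Closed forms vanish on brackets, so

$$\eta_j(X)=\eta_j(Y)=\Big(\sum_i\eta_i\Big)(Y)=0.$$

(ii) If $\eta\in N_s$, the forms $\iota_X\delta\eta$ with $X\in\mathfrak g$ span a finite-dimensional $S\subseteq N_{s-1}$, and $\delta\eta\in\bigwedge^2S$. Induction on $s$ produces $W$. All sufficiently long brackets vanish in the quotient $W^*$ of $\mathfrak g$. ∎

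### B.3 Integration along Canonical Paths

Let $Z$ be a smooth connected complex algebraic variety, let $p_0,p\in Z$, and let $s\ge1$. Take the complex vector space spanned by the homotopy classes of paths from $p_0$ to $p$. Let $\Pi_s(p_0,p)$ be its quotient by the action of $J^{s+1}$, where $J$ is the augmentation ideal of $\mathbb C[\pi_1(Z,p_0)]$. Let $\varepsilon$ be the functional that sends each path to $1$.

We use the following results (Hain, 1987; Hain and Zucker, 1987).

- **(H1)** $\Pi_s(p_0,p)$ carries a mixed Hodge structure $(\mathrm{Wt},\mathrm{Fil})$ that is functorial in $(Z,p_0,p)$. Its weights are at most $0$, and $\varepsilon$ identifies its weight-zero quotient with $\mathbb C$, of type $(0,0)$.
- **(H2)** As $p$ varies, these spaces form a local system on which $\mathrm{Wt}$ is locally constant and $\mathrm{Fil}$ varies holomorphically.
- **(H3)** If $z$ is an invertible regular function on $Z$, integration of $\delta z/z$ vanishes on $\mathrm{Fil}^0$.

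By Deligne's splitting (Deligne, 1971, §1.2), the subspace

$$\mathrm{Fil}^0\cap\Big(\overline{\mathrm{Fil}^0}+\sum_{i\ge1}\overline{\mathrm{Fil}^{-i}}\cap\mathrm{Wt}_{-i-1}\Big)$$

maps isomorphically onto the weight-zero quotient. Its element $e(p)$ with $\varepsilon(e(p))=1$ is the *canonical path*. Morphisms of varieties preserve it. All sums and intersections in the formula have constant dimension, so $e(p)$ is real-analytic in $p$ by (H2).

For $v,e^v\in F$, put

$$\vartheta(v)=\delta v-\frac{\delta(e^v)}{e^v}.$$

This form is closed and lies in $I$. By Lemma 2 it belongs to $N_1$.

**Lemma 4.** *Let $W$ be as in Lemma 3(ii), and suppose that it contains $\vartheta(v_1),\dots,\vartheta(v_m)$. Inside any ball of our sequence there are a ball $B'$ and a $\mathbb C$-linear map $\Phi$ from $W$ to the holomorphic functions on $B'$ such that*

*(i) $\Phi(\eta)$ is a function of $q_j$ whenever $\eta\in W\cap H_j$;*

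*(ii) $\Phi(\vartheta(v_i))-v_i$ is constant for each $i$.*

*Proof.* Put $W_j=W\cap H_j$. Then $\delta W_j\subseteq\bigwedge^2W\cap\bigwedge^2H_j=\bigwedge^2W_j$.

Choose smooth affine models $Z_j$ and $Z$ of sufficiently large finitely generated subfields of $F_j$ and $F$. After shrinking them, the forms in $W_j$ are regular on $Z_j$, the forms in $W$ and the functions $v_i,e^{\pm v_i}$ are regular on $Z$, and the field inclusions give morphisms $\pi_j:Z\to Z_j$.

The generators of the coordinate ring of $Z$ are holomorphic on some ball. They define a holomorphic map $\zeta$ from this ball to $Z$, and $\pi_j\circ\zeta$ factors through $q_j$. Let $x^0$ be the center of the ball and $p_0=\zeta(x^0)$.

The tautological $W^*$-valued form $\omega$ on $Z$ satisfies $\delta\omega+\frac12[\omega,\omega]=0$, by the definition of the bracket. Its transport $T(\gamma)$ along a path $\gamma$ lies in the unipotent group $\exp(W^*)$ and depends only on the homotopy class of $\gamma$. For $\eta\in W$, put

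$$h_\eta(\gamma)=\eta(\log T(\gamma)).$$

The translates of a polynomial on a unipotent group span a finite-dimensional unipotent representation. Hence, for large $s$, each $h_\eta$ extends to a linear functional on $\Pi_s(p_0,p)$. The function

$$\phi_\eta(p)=h_\eta(e(p))$$

is real-analytic in $p$ and linear in $\eta$. We carry out the same construction for $(Z_j,W_j)$, with base point $\pi_j(p_0)$ and a common $s$.

Let $\eta\in W_j$. The restriction $W^*\to W_j^*$ is a Lie algebra homomorphism, so $h_\eta(\gamma)$ equals the corresponding quantity for $\pi_j\gamma$ on $Z_j$. Since $\pi_j$ preserves canonical paths, $\phi_\eta$ is the pullback of a real-analytic function on $Z_j$.

Let $\eta=\vartheta(v_i)$ and $z=e^{v_i}$. A closed form is a character of $W^*$, so

$$h_\eta(\gamma)=\int_\gamma\eta=v_i(p)-v_i(p_0)-\int_\gamma\frac{\delta z}{z}.$$

By (H3) and $\varepsilon(e(p))=1$, we get $\phi_\eta(p)=v_i(p)-v_i(p_0)$.

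Finally, expand $\phi_\eta\circ\zeta$ in powers of $x-x^0$ and $\bar x-\bar x^0$. Define $\Phi(\eta)$ by setting the second group of variables to zero. This operation fixes holomorphic functions and turns real-analytic functions of $q_j$ into holomorphic functions of $q_j$. ∎

*Proof of Theorem 2.* Construct $F$ so that it contains $u$ and $e^u$. By Lemmas 2 and 3, $\vartheta(u)=\sum_j\eta_j$ with $\eta_j\in H_j\cap N$. Choose $W$ containing all $\eta_j$. By Lemma 4, $u=\sum_j\Phi(\eta_j)+\text{const}$, and $\Phi(\eta_j)$ is a function of $q_j$. ∎

## C Proof of Theorem 1

### C.1 The Obstruction

We write $\equiv$ for equality of Kähler differentials modulo $\delta x_1,\dots,\delta x_n$.

**Lemma 5.** *Suppose that $u,e^u,c_i,v_i,e^{v_i}$ all lie in $\mathcal A_1(B)$ and that $\delta u\equiv\sum_ic_i\,\vartheta(v_i)$. Then $\sum_idc_i\wedge dv_i=0$.*

*Proof.* We may assume $n\geq2$. Choose a chain in $\mathcal A_0$ whose field $\mathcal F$ contains all these functions. By Theorem 2, $u=\sum_j\psi_j(q_j)$ on a smaller ball. Repeat the construction of Appendix B there, with $\psi_j(q_j)\in F_j$ and with all the given functions in $F$. Put

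$$\rho_j=\delta(\psi_j(q_j))-\psi_j'(q_j)\,\delta q_j\in I_j.$$

The $q_j$ are algebraic over $\mathbb C(x)$, so $\delta q_j\equiv0$ and $\delta u\equiv\sum_j\rho_j$. Congruent elements of $I$ are equal, hence

$$\sum_ic_i\,\vartheta(v_i)=\sum_j\rho_j.\tag{7}$$

Lemma 2(ii) gives $\rho_j\in I_j\cap FH_j=F_j\otimes_{\mathbb C}H_j$. Thus (7) is an identity in $F\otimes_{\mathbb C}H$.

Apply any $\mathbb C$-linear functional to the first tensor factor. The left side becomes a closed form, and the $j$-th term on the right becomes an element of $H_j$. By Lemma 3(i), this element lies in $N$. Therefore $\rho_j\in F_j\otimes(H_j\cap N)$.

Choose $W$ containing the finitely many forms involved, and apply the linear map

$$c\otimes\eta\longmapsto dc\wedge d\Phi(\eta)$$

to (7). The left side gives $\sum_idc_i\wedge dv_i$. Each $\rho_j$ gives zero, since both factors are differentials of functions of $q_j$. ∎

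### C.2 The Equivalences

Collecting terms in (4), write

$$u=u_0+\sum_RA_Re^R,\qquad u_0=a+\sum_ia_i\log|b_i|.$$

Here $a,a_i,b_i\in\mathbb R(x)$ and $A_R\in\mathbb C(x)$. The exponents $R$ are nonconstant rational functions, real or purely imaginary, and distinct modulo constants. Then

$$\beta=\beta_0+\sum_Re^R\,dA_R\wedge dR,\qquad\beta_0=\sum_ida_i\wedge\frac{db_i}{b_i}.$$

The functions $1$ and $e^R$ are linearly independent over $\mathbb C(x)$. So (b) is equivalent to

$$\beta_0=0\quad\text{and}\quad dA_R\wedge dR=0\ \text{ for all }R.\tag{8}$$

**(a) implies (b).** Let $\kappa=1$ if $G=\exp$, and $\kappa=\mathrm i$ otherwise. The function $e^{\kappa u}$ is algebraic over $\mathbb C(G(u))$. By Lemma 1, both $\kappa u$ and $e^{\kappa u}$ lie in $\mathcal A_1(B)$ for some $B$.

We have $\vartheta(\log|b_i|)\equiv\delta\log|b_i|$ and $\vartheta(R)\equiv-\delta(e^R)/e^R$, where $\log|b_i|$ stands for its holomorphic extension. Hence

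$$\delta u\equiv\sum_ia_i\,\vartheta(\log|b_i|)-\sum_RA_Re^R\,\vartheta(R).$$

Lemma 5, applied to $\kappa u$, gives $\beta_0-\sum_Re^R\,dA_R\wedge dR=0$. Linear independence yields (8).

**(b) implies (c).** Since $u$ is real, $u-u_0=\sum_R\operatorname{Re}(A_Re^R)$. Write $R=r$ or $R=\mathrm ir$ with $r$ real. By (8), the field $\mathbb R(r,\operatorname{Re}A_R,\operatorname{Im}A_R)$ has transcendence degree one. By Lüroth's theorem in several variables, every such subfield of $\mathbb R(x)$ equals $\mathbb R(Q)$ for some $Q$. So $\operatorname{Re}(A_Re^R)$ is an elementary function of $Q$.

It remains to treat $u_0$. Let $K=\mathbb R(x)$ and $h(t)=t\log|t|$, with $h(0)=0$. Let $\mathcal L$ be the $K$-span of $1$ and all $\log|b|$ with $b\in K^*$. Let $\mathcal N\subseteq\mathcal L$ be the $K$-span of $1$ and all

$$E(a,b)=h(a+b)-h(a)-h(b),\qquad a,b\in K.$$

The identity $h(ab)=a\,h(b)+b\,h(a)$ gives $cE(a,b)=E(ca,cb)$ for $c\in K$. Therefore every element of $\mathcal N$ has the form required in (c).

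Modulo $\mathcal N$, the map $h$ is additive, satisfies the Leibniz rule and kills $\mathbb R$. It is thus a derivation and induces a $K$-linear map

$$\tau:\Omega^1_{K/\mathbb R}\to\mathcal L/\mathcal N,\qquad\tau(db)=h(b).$$

The rational form $\alpha=\sum_ia_i\,db_i/b_i$ satisfies $\tau(\alpha)=u_0$ and $d\alpha=\beta_0=0$.

Every closed rational 1-form on $\mathbb C^n$ equals $dr+\sum_l\lambda_l\,dp_l/p_l$, with $r$ rational, $p_l$ polynomials and $\lambda_l\in\mathbb C$. Indeed, subtracting the residues along its polar divisors leaves a form without periods, whose primitive is rational.

For $p=p'+\mathrm ip''$, the real part of $dp/p$ is $dQ/(2Q)$ with $Q=p'^2+p''^2$. Its imaginary part is $dQ/(1+Q^2)$ with $Q=p''/p'$, or zero if $p'=0$. Taking real parts, we obtain $\alpha=\sum_lS_l(Q_l)\,dQ_l$ with $S_l\in\mathbb R(t)$ and $Q_l\in K$. Applying $\tau$ gives

$$u_0-\sum_lS_l(Q_l)\,h(Q_l)\in\mathcal N,$$

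which proves (c).

**(c) implies (a).** By the addition formulas, $G(u)$ is a polynomial in the units $(\exp\circ\psi_j)(Q_j)$, $(\sin\circ\psi_j)(Q_j)$ and $(\cos\circ\psi_j)(Q_j)$. ∎

## D Proof of Corollary 1

Suppose that $f=\arcsin(y\sin x)$ is shallow. By Lemma 1, $u=\mathrm if$ lies in $\mathcal A_1(B)$ for some $B$. The function $z=e^u$ is algebraic over $\mathbb C(y,w)$ with $w=e^{\mathrm ix}$, so it lies in $\mathcal A_1(B)$ as well.

Write $\delta z/z=c\,\delta w/w+c'\,\delta y$. Evaluating on $\partial_x$ gives $c=f_x$. Hence

$$\delta u\equiv\vartheta(u)-f_x\,\vartheta(\mathrm ix).$$

Lemma 5 yields $df_x\wedge dx=0$, that is, $f_{xy}=0$. But $f_{xy}=\cos x\,(1-y^2\sin^2x)^{-3/2}$, a contradiction. ∎

## E Proof of Theorem 3

Let $v^\ell=\sigma^\ell(x)$, whose components lie in $\mathcal A_\ell$. The Jacobian determinant of $\sigma$ is $\sigma_1\sigma_2(1-\sigma_1-\sigma_2)$, so $dv^\ell_1\wedge dv^\ell_2\not\equiv0$.

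We show by induction that $e^{v_1^\ell}$ and $e^{v_2^\ell}$ are algebraically independent over $\mathcal A_\ell(B)$, for every ball $B$ on which $v^0,\dots,v^\ell$ are holomorphic. These two functions generate the same field as the components of $v^{\ell+1}$. The case $\ell=L-1$ and Lemma 1 then prove the theorem.

The case $\ell=0$ is classical. Let $\ell\geq1$ and suppose that there is a relation $\sum_mc_me^{m\cdot v^\ell}=0$ with $m\in\mathbb Z^2$ and $c_m\in\mathcal A_\ell$. Choose one with the fewest terms, normalized so that $c_0=1$. Differentiation removes one term, so minimality forces every term to be constant. Hence $e^u\in\mathcal A_\ell$ for $u=m\cdot v^\ell$ and some $m\neq0$.

By Theorem 2, $u=\sum_{j=1}^k\psi_j(q_j)$ on a smaller ball, with $q_j\in A:=\mathcal A_{\ell-1}$. The $\binom{s+2}{2}$ derivatives of $u$ of order at most $s$ lie in the $A$-span of the $k(s+1)$ functions $\psi_j^{(i)}(q_j)$ with $0\le i\le s$. Taking $s$ large gives a nonzero linear differential operator $P$ over $A$ with $Pu=0$.

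Put $w_i=e^{v_i^{\ell-1}}$. By induction, $w_1,w_2$ are algebraically independent over $A$. We may therefore expand in the differential ring $A[[w_1,w_2]]$:

$$u=\frac{m_1w_1+m_2w_2}{1+w_1+w_2}=\sum_{\mu\ne0}(-1)^{|\mu|-1}\binom{|\mu|}{\mu_1}\frac{m\cdot\mu}{|\mu|}\,w^\mu.$$

We have $Pw^\mu=p(\mu)w^\mu$ for a polynomial $p\in A[\mu_1,\mu_2]$. Its leading form is the principal symbol of $P$ evaluated at $\mu_1\,dv_1^{\ell-1}+\mu_2\,dv_2^{\ell-1}$, so $p\ne0$.

On the other hand, $Pu=0$ forces $(m\cdot\mu)\,p(\mu)=0$ for all $\mu\in\mathbb N^2$, and hence $p=0$. This contradiction completes the induction. ∎
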